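# Asymptotically Optimal Feedback Selection under a Strictly Feasible Discounted Probabilistic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear quadratic (LQ) control under a bound on a discounted sum of violation probabilities. The disturbances are i.i.d. and possibly unbounded, and only their mean and covariance are known. Yan, Goulart and Cannon bounded the long-run average cost of a Model Predictive Control (MPC) law for this problem. We bound the regret, which is the total cost in excess of unconstrained LQ control. The benchmark is the best causal controller that knows the distribution and satisfies the exact constraint.

Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Suppose that the violation limit and a strict feasibility margin are proportional to $H$, and that $H$ is large enough. Then the proposed controller satisfies the constraint and equals the LQ law from time $\lceil H\ln H\rceil$ onwards. Its regret is within $o(H)$ of the benchmark for each fixed distribution. The gap is $O(\sqrt H\ln^3H)$ if the disturbance on the constrained output has a square-integrable density. In an example, every controller obeying the usual Chebyshev bound loses at least $H/16$, and every controller that is feasible for all distributions with the given moments loses order $\sqrt{H/\ln H}$. The proposed controller uses a state space grid. For every $\gamma$, we also give Riccati gains that minimise regret under the Chebyshev bound when that bound is strictly feasible.

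**Index Terms:** Chance constraints, stochastic optimal control, model predictive control, dynamic programming, regret.

## I. Introduction

A controller that knows only two moments of the disturbance usually enforces a chance constraint through Chebyshev's inequality. This protects against every distribution with those moments, but it can be expensive for the distribution actually present. When the model is known and the state is measured, past disturbances are available to the controller. The question is then how much of this expense can be recovered while the constraint remains guaranteed.

Discounted sums of violation probabilities were used in stochastic MPC by Yan, Goulart and Cannon [1], [2]. Their algorithm in [1] selects a feedback gain online. Given initial feasibility, it satisfies the constraint in closed loop [1, Thm. 16], and its long-run average cost is at most that of the initial gain [1, Thm. 14]. If gains can be selected from a continuum, they converge almost surely to the LQ gain [1, Thm. 10], and the average cost is then the LQ value. These results leave open the total cost of meeting the constraint, because that cost is transient and does not appear in a long-run average. The algorithm also obeys the Chebyshev bound at all times.

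More recent MPC schemes optimise feedback policies online [3] or obtain near-optimal average performance [4], with constraints imposed at each time step. Disturbance statistics or tightening parameters are learned in [5], [6], and the cost of distributional robustness is analysed in [7]. Square-root regret is obtained in [8] for adaptive LQ control with chance constraints at each step. Duality for infinite horizon joint chance constraints with a discounted cost is developed in [9], and [10], [11] study learning in finite Markov decision processes with average constraints. None of these works treats an undiscounted cost with a discounted constraint. Mixed discounting generally calls for nonstationary policies, as is known for finite models [12].

This paper keeps the model of [1] and makes the following contributions.

- Under strict feasibility and for large $H$, we give a controller that satisfies the constraint and reaches the LQ law at a deterministic time. It is asymptotically optimal, as $\gamma\to1$, among all causal controllers, including nonlinear and randomised ones that know the distribution (Theorems 8 and 10). A condition on the covariance alone ensures the required feasibility for every distribution.
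- With a square-integrable output disturbance density, the optimality gap is $O(\sqrt H\ln^3H)$. An example shows that the exponent $1/2$ cannot be improved, and that the gap of the algorithm in [1] can be linear in $H$ (Theorem 11).
- For every $\gamma$, if the Chebyshev bound is strictly feasible, a Riccati recursion gives gains with finite regret no larger than that of the algorithm in [1] (Theorem 3).

The main new ingredients are an integral formula for the optimal regret and a monotone selection rule that attains it, both up to lower order terms. The use of a running threshold to move through a family of scalarised problems comes from [1]. Theorem 3 applies the standard multiplier method for quadratically constrained LQ control [13]. Feedback laws are learned by the anchored iteration with recursive sampling of Lee, Bravo and Cominetti [14], which builds on [15]–[17]. We combine it with a span truncation similar to that of [18] and prove the version that is needed here.

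Section II states the problem, and Section III solves its Chebyshev approximation. Section IV derives the lower bound on regret and constructs the feedback laws. Section V gives the selection rule. Performance and constraint satisfaction are proved in Sections VI and VII. Section VIII contains the example and Section IX concludes. Longer proofs are in the Appendix.

*Notation:* We write $\|x\|_Q^2=x^\top Qx$ and $a_+=\max\{a,0\}$. The span of a function $v$ on a finite set is $\operatorname{sp}(v)=\max v-\min v$. Inequalities between functions hold pointwise. Expectation given the information at time $k$ is $\mathbb E_k$.

## II. Problem Description

Consider the system
$$x_{k+1}=Ax_k+Bu_k+\omega_k \tag{1}$$
with measured state $x_k\in\mathbb R^{n_x}$, input $u_k\in\mathbb R^{n_u}$ and given $x_0$. The disturbances are i.i.d. Their unknown law $\nu$ belongs to the set $\mathcal N$ of laws with zero mean and covariance $\Omega\succ0$.

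A *controller* chooses square-integrable inputs $u_k$ as measurable functions of $\omega_0,\dots,\omega_{k-1}$ and an independent random seed. The stage cost is $\|x_k\|_Q^2+\|u_k\|_R^2$, and the constraint is
$$V:=\sum_{k=0}^\infty\gamma^k\,\mathbb P\{\|Cx_k\|\ge1\}\le e, \tag{2}$$
where $\gamma\in(0,1)$. We set $H=1/(1-\gamma)$.

**Assumption 1.** $Q\succcurlyeq0$, $R\succ0$, the pair $(A,B)$ is controllable and the pair $(A,Q^{1/2})$ is observable.

This assumption holds throughout.

### A. Regret

Let $P$ be the stabilising solution of the LQ Riccati equation and let $K$ be the LQ gain. Define
$$\Phi=A+BK,\qquad \Psi=R+B^\top PB,\qquad c_k=u_k-Kx_k.$$
Completing squares gives
$$\sum_{k<T}\mathbb E\{\|x_k\|_Q^2+\|u_k\|_R^2\}=T\operatorname{tr}(\Omega P)+\|x_0\|_P^2-\mathbb E\|x_T\|_P^2+\sum_{k<T}\mathbb E\|c_k\|_\Psi^2. \tag{3}$$
The *regret* of a controller is
$$\mathcal R:=\sum_{k=0}^\infty\mathbb E\|c_k\|_\Psi^2 .$$

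We use the norm $|x|=\|x\|_X$, where $X=\Phi^\top X\Phi+I+C^\top C$. It satisfies $\|Cx\|\le|x|$ and $|\Phi x|\le\kappa|x|$ for some $\kappa\in(0,1)$. Let $x_k^{LQ}$ be the state under $c\equiv0$. Stability of $\Phi$ and Young's convolution inequality give a constant $M$, independent of $\nu$ and $\gamma$, such that
$$\sup_k\mathbb E|x_k^{LQ}|^2\le M,\qquad \sum_k\mathbb E|x_k-x_k^{LQ}|^2\le M\mathcal R. \tag{4}$$

By (3) and (4), if the state is bounded in mean square, then $\mathcal R$ is the limit of the cumulative cost minus that of the LQ law. Finite regret implies
$$\lim_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\{\|x_k\|_Q^2+\|u_k\|_R^2\}=\operatorname{tr}(\Omega P), \tag{5}$$
with an error of order $1/T$. This implies the bound in [1, Thm. 14], since the cost matrix of every stabilising gain dominates $P$.

Our benchmark is
$$\mathcal R^*:=\inf\{\mathcal R:\ \text{the controller satisfies (2) under }\nu\}.$$
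Controllers in this infimum may depend on $\nu$. We write $\mathcal R^*_s$ for the same infimum when the threshold $1$ in (2) is replaced by $1-s$.

### B. Strict feasibility

By Chebyshev's inequality, (2) follows from
$$\bar V:=\sum_{k=0}^\infty\gamma^k\,\mathbb E\|Cx_k\|^2\le e. \tag{6}$$
The closed loop of [1] satisfies (6), as is seen by summing the inequality in [1, Lemma 15]. Section III uses the following condition.

**Assumption 2.** For some $\nu\in\mathcal N$, there is a controller with $\bar V<e$ and $\sup_k\mathbb E\|x_k\|^2<\infty$.

**Lemma 1.** *If the MPC problem of [1] is initially feasible with one of its candidate gains $K_0\ne K$, then Assumption 2 holds.*

If instead $K_0=K$, the feasible initial prediction is itself a controller with finite regret that satisfies (6).

The main result uses a condition on the violation probabilities themselves. It involves two constants $\Lambda,\delta>0$.

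**Assumption 3.** Under $\nu$, some controller satisfies
$$\sum_{k=0}^\infty\gamma^k\Bigl(\mathbb P\{\|Cx_k\|\ge1-1/H\}+\Lambda^{-1}\mathbb E\|c_k\|_\Psi^2\Bigr)\le e-\delta H .$$

This controller need not be known, and (6) need not be feasible. Strict feasibility of the steady state Chebyshev bound is sufficient.

**Lemma 2.** *Let $e=\alpha H$. Suppose that a stabilising gain $F$ has stationary state covariance $X_F$ with $\operatorname{tr}(CX_FC^\top)<\alpha$. Then there are $\Lambda$, $\delta$ and $H_1$ such that Assumption 3 holds for all $\nu\in\mathcal N$ and all $H\ge H_1$.*

*Proof.* Apply $u_k=Fx_k$ and bound each probability by $(1-1/H)^{-2}\mathbb E\|Cx_k\|^2$. The resulting bound on the sum is the same for all $\nu\in\mathcal N$. After division by $H$, it converges to
$$\operatorname{tr}(CX_FC^\top)+\Lambda^{-1}\operatorname{tr}\bigl(\Psi(F-K)X_F(F-K)^\top\bigr).$$
This is less than $\alpha-\delta$ for large $\Lambda$ and small $\delta$. ∎

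## III. Optimal Gains under the Chebyshev Bound

We first determine the best performance compatible with (6). For $\lambda\ge0$, consider the recursion
$$\begin{aligned}G_k&=-(\Psi+B^\top Y_{k+1}B)^{-1}B^\top Y_{k+1}\Phi,\\ Y_k&=\lambda\gamma^kC^\top C+\Phi^\top Y_{k+1}(\Phi+BG_k).\end{aligned} \tag{7}$$
Start from $Y_T=0$ and let $T\to\infty$. Denote the resulting controller $u_k=(K+G_k)x_k$ by $\pi_\lambda$. Since it is linear, its values of $\mathcal R$ and $\bar V$ are the same for all $\nu\in\mathcal N$.

**Theorem 3.** *Let $\gamma\in(0,1)$ and let Assumption 2 hold. The limit in (7) exists, and there is a smallest $\lambda\ge0$ with $\bar V(\pi_\lambda)\le e$. For this $\lambda$ and every $\nu\in\mathcal N$:*

*(a) $\pi_\lambda$ satisfies (2) and (5), has finite regret, and $\sup_k\gamma^{-k}\|G_k\|<\infty$;*

*(b) $\pi_\lambda$ minimises $\mathcal R$ among all controllers that satisfy (6).*

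Any further improvement must therefore give up (6) while retaining (2). The rest of the paper does this.

## IV. Scalarised Problems and Dynamic Programming

From now on we assume $H\ge H_0$, where $H_0$ is sufficiently large. Both $H_0$ and the constants in $O(\cdot)$ depend only on $(A,B,C,Q,R,\Omega,x_0,\Lambda,\delta)$, unless stated otherwise.

### A. A lower bound on regret

Replace the indicator of a violation by
$$\varphi(x)=\min\{1,(1+H(\|Cx\|-1))_+\}.$$
This function satisfies
$$\mathbf 1\{\|Cx\|\ge1\}\le\varphi(x)\le\mathbf 1\{\|Cx\|>1-1/H\} \tag{8}$$
and $|\varphi(x)-\varphi(x')|\le\min\{1,H|x-x'|\}$.

For $\mu\in(0,\Lambda]$, consider the objective $\sum_k\gamma^k\mathbb E\{\varphi(x_k)+\|c_k\|_\Psi^2/\mu\}$. Both terms are discounted, so its Bellman equation is stationary:
$$W_\mu(x)=\varphi(x)+\min_c\bigl\{\|c\|_\Psi^2/\mu+\gamma\,\mathbb EW_\mu(\Phi x+Bc+\omega)\bigr\}. \tag{9}$$
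Define
$$\varpi(t)=\sum_{i=0}^\infty\min\{1,H\kappa^it\},\qquad S=\varpi(2H).$$
The function $\varpi$ is concave and nondecreasing, with $\varpi(t)\le Ht/(1-\kappa)$. Also $1\le S=O(\ln H)$.

**Lemma 4.** *Equation (9) has a unique solution with $0\le W_\mu\le H$ and $|W_\mu(x)-W_\mu(x')|\le\varpi(|x-x'|)$. It is nonincreasing in $\mu$, and every minimiser in (9) satisfies $\|c\|_\Psi^2\le\mu S$.*

Put $w(\mu)=W_\mu(x_0)$. By (9), every controller satisfies
$$\mathbb E\{\varphi(x_k)+\|c_k\|_\Psi^2/\mu\}\ge\mathbb E\{W_\mu(x_k)-\gamma W_\mu(x_{k+1})\}. \tag{10}$$
Summing with weights $\gamma^k$ gives
$$w(\mu)\le\sum_k\gamma^k\,\mathbb E\{\varphi(x_k)+\|c_k\|_\Psi^2/\mu\}. \tag{11}$$
In particular, Assumption 3 implies $w(\Lambda)\le e-\delta H$.

The undiscounted regret is governed by an area under the graph of $w$, namely
$$U(b):=\int_0^\Lambda(w(\mu)-b)_+\,d\mu. \tag{12}$$
The function $U$ is Lipschitz with constant $\Lambda$.

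**Theorem 5.** *Every controller with $\sum_k\gamma^k\mathbb E\varphi(x_k)\le b$ satisfies*
$$\mathcal R\ge U(b)-O(\sqrt H\ln H).$$

*Proof.* Since $U(b)\le\Lambda H$, we may assume that $\mathcal R\le\Lambda H$. By (4), $\mathbb E|x_k-x_0|=O(\sqrt H)\le2H$. Lemma 4 and Jensen's inequality then give
$$\mathbb E|W_\mu(x_k)-w(\mu)|\le S\quad\text{for all }k\text{ and }\mu.$$
Let $m=\lceil\sqrt H\rceil$. The sum of the right side of (10) over $a\le k<a+m$ is
$$\mathbb E\Bigl\{W_\mu(x_a)-W_\mu(x_{a+m})+\frac1H\sum_{k=a+1}^{a+m}W_\mu(x_k)\Bigr\}\ge\frac mHw(\mu)-3S .$$

Fix $\lambda\in(0,\Lambda]$ and put $\lambda_i=\lambda\gamma^{im}$. On the block $(i-1)m\le k<im$ we have $\lambda\gamma^k\ge\lambda_i$. Apply the last bound on that block with $\mu=\lambda_i$, multiply by $\lambda_i$, and sum over $i$. This yields
$$\mathcal R+\lambda b\ge\sum_{i\ge1}\lambda_i\Bigl(\frac mHw(\lambda_i)-3S\Bigr).$$
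We have $\sum_{i\ge1}\lambda_i=\lambda/(\gamma^{-m}-1)\le\Lambda H/m$. Since $1-\gamma^m\le m/H$, we also have $\lambda_im/H\ge\gamma^m(\lambda_{i-1}-\lambda_i)$. As $w$ is nonincreasing and at most $H$,
$$\sum_{i\ge1}\lambda_i\frac mHw(\lambda_i)\ge\gamma^m\int_0^\lambda w\,d\mu\ge\int_0^\lambda w\,d\mu-\Lambda m .$$
Therefore
$$\mathcal R\ge\int_0^\lambda(w(\mu)-b)\,d\mu-\Lambda m-3\Lambda SH/m.$$
The supremum of the integral over $\lambda\in(0,\Lambda]$ is $U(b)$. ∎

### B. Feedback laws computed from observed disturbances

We next solve (9) approximately without knowing $\nu$. Let $\mathbb B=\{x:|x|\le H\}$, and let $Z\subset\mathbb B$ be an $H^{-2}$-net with at most $(3H^3)^{n_x}$ points. Let $q(x)$ be a point of $Z$ nearest to $x$. Let $\mathcal C$ be an $H^{-2}$-net contained in the unit ball of $\|\cdot\|_\Psi$, with at most $(3H^2)^{n_u}$ points, and put $\mathcal C_\mu=\sqrt{\mu S}\,\mathcal C$. Ties are always broken in a fixed order.

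For $v:Z\to\mathbb R$ and $y\in\mathbb R^{n_x}$, define
$$v^\sharp(y)=\max\{v(z):z\in Z,\ |z-y|\le|q(y)-y|+2H^{-2}\}.$$
The map $v\mapsto v^\sharp$ is monotone and commutes with the addition of constants. The triangle inequality gives
$$v(q(y'))\le v^\sharp(y)\quad\text{if }|y'-y|\le H^{-2}. \tag{13}$$

The accuracy parameter $n$ ranges over the powers of two in $[1,\sqrt{H/\ln H}]$. Set
$$\xi_n=\frac{(\ln H)^{5/2}}n,\qquad t_n=\sum_{i=1}^n\lceil n^2/i\rceil\le n^2\ln H.$$
The weights are $\mu_j=j\Lambda/m$ for $j=1,\dots,m$, where $m=\lceil\sqrt H\rceil$.

**Feedback Generation** (for given $n$ and $\mu=\mu_j$):

1. Split $\omega_0,\dots,\omega_{t_n-1}$ into consecutive batches of sizes $\ell_i=\lceil n^2/i\rceil$, $i=1,\dots,n$.
2. Starting from $v_0=0$ and $D_0=0$, compute $g_0,v_1,D_1,g_1,\dots,v_n,D_n,g_n$ from
$$\begin{aligned}
g_i(z)&=\varphi(z)+\min_{c\in\mathcal C_\mu}\{\|c\|_\Psi^2/\mu+\gamma D_i(z,c)\},\\
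v_i&=\tfrac{i}{i+2}\,(g_{i-1}-\max g_{i-1}+S)_+,\\
D_i(z,c)&=D_{i-1}(z,c)+\frac1{\ell_i}\sum_{\omega\in\text{batch }i}(v_i^\sharp-v_{i-1}^\sharp)(\Phi z+Bc+\omega),
\end{aligned}$$
where $z\in Z$ and $c\in\mathcal C_\mu$.
3. Let $\sigma_{n,j}(x)$ be the minimiser that defines $g_n(q(x))$. Set $h_{n,j}(x)=v_n(q(x))$ and $r_{n,j}=\max(g_n-v_n)-\xi_n$.

By construction, $0\le h_{n,j}\le S$ and $\|\sigma_{n,j}\|_\Psi^2\le\mu_jS$. The LQ law is given the index $j=0$, with $\sigma_{n,0}=0$, $h_{n,0}=0$ and $r_{n,0}=1$.

**Lemma 6.** *There are events $\mathcal G_n$, determined by $\omega_0,\dots,\omega_{t_n-1}$, whose intersection $\mathcal G$ has probability at least $1-H^{-2}$, with the following property. On $\mathcal G_n$, for each $j\ge1$, the triple $(\sigma,h,r)=(\sigma_{n,j},h_{n,j},r_{n,j})$ satisfies*
$$Hr\le w(\mu_j) \tag{14}$$
*and, for all $x\in\mathbb B$,*
$$\varphi(x)+\frac{\|\sigma(x)\|_\Psi^2}{\mu_j}+\gamma\int h(\Phi x+B\sigma(x)+\omega)\,\nu(d\omega)\le h(x)+r+2\xi_n. \tag{15}$$

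## V. Dynamic Feedback Selection

For $k\ge1$, let $n(k)$ be the largest permitted $n$ with $t_n\le k$. It exists because $t_1=1$. Initialise a threshold by
$$\varepsilon_1=e-\Delta,\qquad\Delta=13\sqrt H\ln^3H .$$
The reserve $\Delta$ covers estimation errors and changes of feedback law.

**Method 1.** At time $k\ge1$:

1. Let $j_k$ be the smallest $j\in\{0,\dots,m\}$ with $Hr_{n(k),j}\le\varepsilon_k$. If there is none, let $j_k=m$.
2. Set $c_k=\sigma_{n(k),j_k}(x_k)$.
3. Set $d_k=\|c_k\|_\Psi^2/\mu_{j_k}$ if $j_k\ge1$, and $d_k=0$ otherwise. Update
$$\varepsilon_{k+1}=\varepsilon_k+d_k/\gamma. \tag{16}$$

The value $w(\mu)$ counts both violations and control effort. Only violations enter (2), so step 3 credits the effort back to the threshold. As the threshold rises, cheaper feedback laws become available. Each unit of increase in the threshold costs $\gamma\mu_{j_k}$ units of regret, which is how the area (12) arises.

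**Lemma 7.** *Under Assumption 3:*

*(a) $\varepsilon_k$ is nonnegative and nondecreasing, and $j_k$ is nonincreasing while $n(k)$ is constant;*

*(b) on $\mathcal G_{n(k)}$, the selection is feasible, that is, $Hr_{n(k),j_k}\le\varepsilon_k$;*

*(c) for every $b\in\mathbb R$, we have $\sum_{k:\varepsilon_k<b}d_k\le(b-\varepsilon_1)_++S$.*

*Proof.* For $H\ge H_0$ we have $\Delta\le\delta H$, so $\varepsilon_1\ge w(\Lambda)\ge0$. Since $0\le d_k\le S$, part (a) follows. On $\mathcal G_{n(k)}$, (14) gives $Hr_{n(k),m}\le w(\Lambda)\le\varepsilon_k$, which proves (b).

The times with $\varepsilon_k<b$ form an initial segment. For any $l$ in this segment,
$$\sum_{k=1}^ld_k=\gamma(\varepsilon_l-\varepsilon_1)+d_l\le(b-\varepsilon_1)_++S.$$
This proves (c). ∎

## VI. Control Algorithm, Stability and Optimality

**Algorithm 1.** Let $\bar k=\lceil H\ln H\rceil$. At $k=0$ and at all $k\ge\bar k$, apply $u_k=Kx_k$. At each time $1\le k<\bar k$:

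1. Measure $x_k$ and recover $\omega_{k-1}$ from (1).
2. If $k=t_n$ for a permitted $n$, run Feedback Generation for $j=1,\dots,m$.
3. Obtain $c_k$ from Method 1 and apply $u_k=Kx_k+c_k$.

The algorithm does not use $\nu$. To state its performance, define the largest probability of landing just inside the constraint boundary:
$$\beta_\nu(s)=\sup_y\mathbb P\{1-s<\|C(y+\omega)\|<1\}.$$
The next theorem, together with Theorem 10, is the main result.

**Theorem 8.** *Let $\nu\in\mathcal N$, let Assumptions 1 and 3 hold, and let $H\ge H_0$. Then Algorithm 1 has the following properties.*

*(a) On every sample path, $\sum_k\|c_k\|_\Psi^2\le\Lambda(H+S)$. In particular, the stability condition (5) holds.*

*(b) Its regret satisfies $\mathcal R\le U(e)+O(\sqrt H\ln^3H)$ and*
$$\mathcal R\le\min\bigl\{\mathcal R^*_{1/H},\ \mathcal R^*+\Lambda H\beta_\nu(1/H)\bigr\}+O(\sqrt H\ln^3H). \tag{17}$$
*If $C\omega$ has a density $f\in L^2$ on the range of $C$, then*
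$$0\le\mathcal R-\mathcal R^*\le O\bigl(\sqrt H\,(\ln^3H+\|f\|_{L^2})\bigr). \tag{18}$$

*(c) Fix any $\nu\in\mathcal N$, with or without a density. Let $e=\alpha H$, and suppose that Assumption 3 holds with fixed $\Lambda,\delta$ for all large $H$. Then*
$$\lim_{H\to\infty}\frac{\mathcal R}H=\lim_{H\to\infty}\frac{\mathcal R^*}H=\int_0^\Lambda(\rho(\mu)-\alpha)_+\,d\mu,$$
*where $\rho(\mu)=\limsup_{H\to\infty}w(\mu)/H$.*

*Proof.* (a) If $j_k\ge1$, then $\varepsilon_k<H$. Since $\|c_k\|_\Psi^2\le\Lambda d_k$, the claim follows from Lemma 7(c) with $b=H$.

(b) Write $w_0=H$ and $w_j=w(\mu_j)$ for $j\ge1$. If $j_k\ge j\ge1$, then the index $j-1$ failed the test in Method 1. On $\mathcal G$, (14) therefore gives $\varepsilon_k<w_{j-1}$. By Lemma 7(c), on $\mathcal G$ we have
$$\begin{aligned}\sum_k\|c_k\|_\Psi^2&=\frac\Lambda m\sum_{j=1}^m\ \sum_{k:j_k\ge j}d_k\\&\le\frac\Lambda m\sum_{j=1}^m\bigl[(w_{j-1}-\varepsilon_1)_++S\bigr]\le U(\varepsilon_1)+\frac{\Lambda H}m+\Lambda S .\end{aligned}$$
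The last step holds because $w$ is nonincreasing. By (a), the complement of $\mathcal G$ adds at most $\Lambda(H+S)H^{-2}$ to the expectation. Since $U(\varepsilon_1)\le U(e)+\Lambda\Delta$, the first bound follows.

By (8), each controller admitted in $\mathcal R^*_{1/H}$ satisfies the hypothesis of Theorem 5 with $b=e$. Each controller satisfying (2) does so with $b=e+1+H\beta_\nu(1/H)$. Indeed, for $k\ge1$, conditioning on time $k-1$ gives
$$\mathbb E\varphi(x_k)\le\mathbb P\{\|Cx_k\|\ge1\}+\beta_\nu(1/H).$$
Theorem 5 and the Lipschitz property of $U$ now give (17).

The shell $\{1-s<\|\cdot\|<1\}$ has volume $O(s)$ in the range of $C$. The Cauchy–Schwarz inequality gives $\beta_\nu(s)=O(\|f\|_{L^2}\sqrt s)$, and hence the upper bound in (18). The lower bound holds because Algorithm 1 satisfies (2). This is Theorem 10, whose proof does not use the present theorem.

Part (c) is proved in Appendix E. ∎

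## VII. The Threshold Sequence and Constraint Satisfaction

We now relate the thresholds to the closed loop violation probabilities. Write $h_k=h_{n(k),j_k}$.

**Lemma 9.** *Under Assumption 3, for $1\le k<\bar k$,*
$$\mathbb E\varphi(x_k)\le\mathbb E\{\varepsilon_k-\gamma\varepsilon_{k+1}\}+\mathbb E\{h_k(x_k)-\gamma h_k(x_{k+1})\}+2\xi_{n(k)}+O(S^2/H^2). \tag{19}$$

*Proof.* The disturbance $\omega_k$ is independent of the information at time $k$, which determines $h_k$, $c_k$ and $\mathcal G_{n(k)}$. On $\mathcal G_{n(k)}\cap\{x_k\in\mathbb B\}$, inequality (15) and Lemma 7(b) give
$$\varphi(x_k)+d_k+\gamma\,\mathbb E_kh_k(x_{k+1})\le h_k(x_k)+\varepsilon_k/H+2\xi_{n(k)}.$$
This also holds when $j_k=0$, because then $\varphi\le1\le\varepsilon_k/H$.

Outside that event, the left side is at most $3S$ and the right side is nonnegative. Since $\|c_i\|_\Psi^2\le\Lambda S$ for all $i$, we have $\mathbb E|x_k|^2=O(S)$. The exceptional event therefore has probability $O(S/H^2)$. Finally, (16) gives $\varepsilon_k/H-d_k=\varepsilon_k-\gamma\varepsilon_{k+1}$. Taking expectations proves (19). ∎

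**Theorem 10.** *Let $\nu\in\mathcal N$, let Assumptions 1 and 3 hold, and let $H\ge H_0$. Then the closed loop under Algorithm 1 satisfies (2).*

*Proof.* Multiply (19) by $\gamma^k$ and sum over $1\le k<\bar k$. The threshold terms telescope to at most $\varepsilon_1$.

The terms in $h_k$ telescope, on each sample path, over every interval on which $(n(k),j_k)$ is constant. Each interval contributes at most $S$. By Lemma 7(a), there are at most $(m+1)\log_2H$ such intervals. Their total is $O(\sqrt H\ln^2H)$.

Let $\bar n$ be the largest permitted $n$, so that $\frac12\sqrt{H/\ln H}<\bar n\le\sqrt{H/\ln H}$. Each $n<\bar n$ is used for at most $t_{2n}\le4n^2\ln H$ steps. Summing over powers of two gives
$$\sum_k2\gamma^k\xi_{n(k)}\le2(\ln H)^{5/2}\Bigl(4\bar n\ln H+\frac H{\bar n}\Bigr)\le12\sqrt H\ln^3H .$$

The last term of (19) contributes $O(S^2/H)$. The times $k=0$ and $k\ge\bar k$ contribute at most $1+H\gamma^{\bar k}\le2$ to $V$. Hence, by (8),
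$$V\le e-\Delta+12\sqrt H\ln^3H+O(\sqrt H\ln^2H)\le e .\qquad∎$$

The probabilities in Theorem 10 include the randomness of learning, so no confidence level is attached to (2). Under the condition of Lemma 2 and for large $H$, the same controller satisfies (2) for every $\nu\in\mathcal N$. This is the constraint guarantee of [1].

## VIII. Example and Lower Bounds

This section quantifies the cost of imposing (6) and the cost of not knowing $\nu$. Take
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=R=I,\quad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},$$
with $x_0=0$ and $e=H/64$. Assumption 1 holds, and
$$P=\operatorname{diag}(1,\tfrac12),\qquad K=-\tfrac12A,\qquad\Psi=\operatorname{diag}(2,\tfrac32).$$

For $0\le\zeta\le1/64$, let $\nu_\zeta$ be the law of $\eta+(0,\chi)^\top$. Here $\eta$ is uniform on $[-\frac18,\frac18]^2$, and $\chi$ is symmetric and independent of $\eta$, with
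$$\mathbb P\{|\chi|=4\}=\tfrac1{64}+\zeta,\quad\mathbb P\{|\chi|=1\}=\tfrac12-16\zeta,\quad\mathbb P\{\chi=0\}=\tfrac{31}{64}+15\zeta .$$
All these laws have zero mean and covariance $\Omega=\operatorname{diag}(\frac1{192},\frac34+\frac1{192})$. Lemma 2 applies with $F=-A$, and $C\omega$ has a bounded density. Thus Theorem 10 and (18) apply for large $H$.

**Theorem 11.** *In this example, let $H\ge8$ and evaluate regret under $\nu_0$. Then $\mathcal R^*=0$, and:*

*(a) every controller that satisfies (6) under $\nu_0$ has $\mathcal R\ge H/16$;*

*(b) every controller that satisfies (2) under all the laws $\nu_\zeta$ has*
$$\mathcal R\ge\tfrac1{704}\sqrt{H/\ln H}-1.$$

*Proof.* The LQ law has no violations at $k=0,1$. For $k\ge2$, we have $|Cx_k^{LQ}-\chi_{k-2}/2|\le3/16$. A violation therefore occurs exactly when $|\chi_{k-2}|=4$, and in that case $|Cx_k^{LQ}|>3/2$. Under $\nu_0$, the LQ law has $V=\gamma^2H/64\le e$, so $\mathcal R^*=0$.

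For any controller, put
$$y_k=C(x_k-x_k^{LQ})=c_{k-1}^{(1)}+\tfrac12c_{k-2}^{(2)},$$
where superscripts denote components and inputs at negative times are zero. The value of $\Psi$ gives $\sum_k\mathbb Ey_k^2\le\mathcal R$.

(a) For $k\ge2$, we have $\mathbb E(Cx_k^{LQ})^2\ge3/16$. Also $\gamma^2H\ge H-2\ge3H/4$. The LQ law therefore has $\bar V\ge9H/64$. Minkowski's inequality and (6) give $\sqrt{\mathcal R}\ge(\frac38-\frac18)\sqrt H$.

(b) Let $b=(H\ln H)^{-1/2}$ and $\zeta=b/64$. Write $\mathbb P^\zeta$ for probability under $\nu_\zeta$, and let $\mathcal E_k=\{|y_k|\ge\frac12\}$. A violation of the LQ law can be avoided only on $\mathcal E_k$. Hence (2) under $\nu_\zeta$ implies
$$\sum_k\gamma^k\mathbb P^\zeta(\mathcal E_k)\ge(\tfrac1{64}+\zeta)(H-2)-\tfrac H{64}\ge\zeta H-1. \tag{20}$$

The ratio $d\nu_\zeta/d\nu_0$ takes the values $1+b$, $1-b/2$ and $1+15b/31$. Its logarithm lies in $[-b,b]$. By $\ln t\le t-1$, the mean of this logarithm under $\nu_\zeta$ is at most $b^2\le1/(2H)$. Let $L_k$ be the log-likelihood ratio of the first $k\ge1$ disturbances. Hoeffding's inequality, stated as (23) below, gives
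$$\mathbb P^\zeta\{L_k>1+k/H\}\le\exp\Bigl(-\frac{(1+k/(2H))^2}{2kb^2}\Bigr)\le\exp\Bigl(-\frac1{Hb^2}\Bigr)=\frac1H .$$
The event $\mathcal E_k$ depends only on those disturbances and the seed. Thus
$$\mathbb P^\zeta(\mathcal E_k)\le\exp(1+k/H)\,\mathbb P^0(\mathcal E_k)+1/H.$$
Now $\gamma^k\le\exp(-k/H)$ and $\sum_k\mathbb P^0(\mathcal E_k)\le4\mathcal R$. The left side of (20) is therefore at most $11\mathcal R+1$, which proves (b). ∎

In this example the algorithm of [1], whenever it is initially feasible, has regret at least $H/16$ for every prediction horizon and either selection method. Algorithm 1 has regret $O(\sqrt H\ln^3H)$. By part (b), this is optimal up to logarithmic factors among controllers with the same constraint guarantee.

## IX. Conclusion

Under strict feasibility, the conservativeness of Chebyshev's inequality can be removed to leading order as $\gamma\to1$, with the discounted constraint still satisfied in closed loop. The optimal regret is given to leading order by the area (12), and a monotone selection rule attains it without prior knowledge of the distribution. For square-integrable output disturbance densities, the worst-case gap has order $\sqrt H$ up to logarithmic factors.

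The results concern one constraint on the state. Algorithm 1 takes a number of operations polynomial in $H$ for fixed dimensions, but its grids grow exponentially with $n_x+n_u$, and the threshold $H_0$ given by the proofs is large. Theorem 3 has neither drawback, but it is optimal only under (6). Obtaining (18) with a convex online problem of moderate size remains open.

## Appendix

### A. Proof of Lemma 1

Let $\Phi_0=A+BK_0$. By [1, (38)–(40)], $\Phi_0$ is stable and, for some $\mu\in(0,1]$,
$$\mu(RK_0+B^\top\hat P\Phi_0)+\gamma(1-\mu)B^\top\bar P\Phi_0=0,$$
where
$$\bar P=C^\top C+\gamma\Phi_0^\top\bar P\Phi_0,\qquad\hat P=Q+K_0^\top RK_0+\Phi_0^\top\hat P\Phi_0.$$
Put $G=B^\top\bar P\Phi_0$. If $G=0$, then $\hat P$ is the stabilising Riccati solution and $K_0=K$. Hence $G\ne0$.

Initial feasibility with prediction horizon $N\ge1$ gives a controller with $\bar V\le e$ that uses $u_k=K_0x_k$ for $k\ge N$. Adding $-tGx_N$ to $u_N$ changes $\bar V$ by
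$$-2t\gamma^{N+1}\mathbb E\|Gx_N\|^2+t^2\gamma^{N+1}\mathbb E\|BGx_N\|_{\bar P}^2.$$
Since $\mathbb E\{x_Nx_N^\top\}\succcurlyeq\Omega\succ0$, this is negative for small $t>0$. The state remains bounded in mean square. ∎

### B. Proof of Theorem 3

For a finite terminal time $T$, the matrix $Y_k$ is the optimal cost matrix for the stage costs $\lambda\gamma^i\|Cx_i\|^2+\|c_i\|_\Psi^2$, $k\le i<T$. It is nondecreasing in $T$. Comparison with $c\equiv0$ gives $0\preccurlyeq Y_k\preccurlyeq\lambda\gamma^kX$. The limit therefore exists and satisfies (7), and $\gamma^{-k}G_k$ is bounded. Since $\Phi+BG_k\to\Phi$, the state under $\pi_\lambda$ is bounded in mean square and the regret is finite.

For any controller with finite regret, (4) gives $\mathbb E\|x_T\|_{Y_T}^2\to0$. Completing squares then yields
$$\mathcal R+\lambda\bar V=\|x_0\|_{Y_0}^2+\sum_{k\ge1}\operatorname{tr}(\Omega Y_k)+\sum_{k\ge0}\mathbb E\|c_k-G_kx_k\|^2_{\Psi+B^\top Y_{k+1}B}.$$
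Thus $\pi_\lambda$ minimises $\mathcal R+\lambda\bar V$.

The adapted sequences $c$ with finite regret form a Hilbert space with squared norm $\mathcal R$. By (4), $\bar V=\|\mathcal Ac+a\|^2$ for a bounded operator $\mathcal A$ and a fixed element $a$. The unique minimiser is $-\lambda(I+\lambda\mathcal A^*\mathcal A)^{-1}\mathcal A^*a$. Hence $\bar V(\pi_\lambda)$ is continuous in $\lambda\ge0$.

Switch the controller of Assumption 2 to the LQ law at a sufficiently late time. This gives a controller $\pi'$ with finite regret and $\bar V(\pi')<e$. For large $\lambda$,
$$\bar V(\pi_\lambda)\le\bar V(\pi')+\mathcal R(\pi')/\lambda<e.$$
The smallest feasible $\lambda$ therefore exists, and it satisfies $\lambda(\bar V(\pi_\lambda)-e)=0$. For every $\pi$ with finite regret that satisfies (6),
$$\mathcal R(\pi)\ge\mathcal R(\pi)+\lambda(\bar V(\pi)-e)\ge\mathcal R(\pi_\lambda).\qquad∎$$

### C. Proof of Lemma 4

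The functions with values in $[0,H]$ and modulus of continuity $\varpi$ form a complete metric space under the supremum norm. For such a function the minimum in (9) is attained, by continuity and coercivity. The right side of (9) maps this space into itself, because
$$1+\gamma H=H,\qquad\min\{1,Ht\}+\varpi(\kappa t)=\varpi(t).$$
The map is a monotone $\gamma$-contraction and is nonincreasing in $\mu$. This proves existence, uniqueness and monotonicity.

Comparing a minimiser $c$ with $0$ gives $\|c\|_\Psi^2/\mu\le\min\{H,\varpi(|Bc|)\}$. The first bound implies $|Bc|=O(\sqrt H)\le2H$. The second then gives $\|c\|_\Psi^2\le\mu S$. ∎

### D. Proof of Lemma 6

Fix $n$ and $\mu=\mu_j$. A monotone map that commutes with the addition of constants does not increase the span of a difference. One such map is $\Gamma g=\max\{g,\max g-S\}$. Put
$$p_i=\Gamma g_i-\max g_i+S,$$
so that $0\le p_i\le S$ and $v_i=\frac i{i+2}p_{i-1}$.

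*Step 1: bounds that hold for all data.* Every value of $v_i^\sharp-v_{i-1}^\sharp$ lies between $\min(v_i-v_{i-1})$ and $\max(v_i-v_{i-1})$. The same is then true of $D_i-D_{i-1}$. Consequently
$$\operatorname{sp}(p_i-p_{i-1})\le\operatorname{sp}(g_i-g_{i-1})\le\operatorname{sp}(v_i-v_{i-1}).$$
We have $\operatorname{sp}(v_1-v_0)\le S/3$ and
$$v_{i+1}-v_i=\frac{i+1}{i+3}(p_i-p_{i-1})+\frac2{(i+2)(i+3)}p_{i-1}.$$
Induction gives
$$\operatorname{sp}(v_i-v_{i-1})\le\frac{2S}{i+2}. \tag{21}$$
Since $p_n-v_n=(p_n-p_{n-1})+\frac2{n+2}p_{n-1}$, it follows that
$$\operatorname{sp}(\Gamma g_n-v_n)\le4S/n. \tag{22}$$

*Step 2: sampling error.* We use the Azuma–Hoeffding inequality [19] in the following form. If martingale differences $X_l$ lie, given the past, in intervals of deterministic lengths $a_l$, then for $t>0$,
$$\mathbb P\Bigl\{\sum_lX_l>t\Bigr\}\le\exp\Bigl(-2t^2\Big/\sum_la_l^2\Bigr). \tag{23}$$
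The function $v_i$ depends only on the batches before batch $i$. For fixed $(z,c)$, the error
$$D_n(z,c)-\int v_n^\sharp(\Phi z+Bc+\omega)\,\nu(d\omega)$$
is therefore a sum of martingale differences, one for each sample. By (21), those from batch $i$ lie in intervals of length $2S/((i+2)\ell_i)$. The squared lengths sum to at most
$$\sum_{i=1}^n\frac{4S^2}{(i+2)^2\ell_i}\le\frac{4S^2\ln H}{n^2}.$$
So the error exceeds $\xi_n/2$ in absolute value with probability at most $2\exp(-\ln^4H/(8S^2))$.

Let $\mathcal G_n$ be the event that this happens for no $(z,c,j)$. There are only polynomially many $(z,c,j,n)$ in terms of $H$, and $S=O(\ln H)$. A union bound gives $\mathbb P(\mathcal G)\ge1-H^{-2}$ for $H\ge H_0$. We work on $\mathcal G_n$ from now on.

*Step 3: proof of (15).* Let $x\in\mathbb B$ and $z=q(x)$. Then $|\Phi x-\Phi z|\le H^{-2}$ and $\varphi(x)\le\varphi(z)+1/H$. By (13) and Step 2, the left side of (15) is at most
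$$g_n(z)+\xi_n/2+1/H\le v_n(z)+r+2\xi_n.$$

*Step 4: discretisation error.* Define
$$(\mathcal Tv)(z)=\varphi(z)+\min_{c\in\mathcal C_\mu}\Bigl\{\|c\|_\Psi^2/\mu+\gamma\int v^\sharp(\Phi z+Bc+\omega)\,\nu(d\omega)\Bigr\},$$
and let $W$ be the restriction of $W_\mu$ to $Z$. We claim that
$$\mathcal TW\le W+O(S/H). \tag{24}$$

Let $c^*$ minimise (9) at $z$. By Lemma 4, some $c\in\mathcal C_\mu$ satisfies $\|c-c^*\|_\Psi\le\sqrt{\mu S}H^{-2}$. Replacing $c^*$ by $c$ changes the quadratic term by at most $2SH^{-2}$.

Put $y=\Phi z+Bc$. Since $|y|\le\kappa H+O(\sqrt S)$, Chebyshev's inequality gives $\mathbb P\{y+\omega\notin\mathbb B\}=O(H^{-2})$. As $W^\sharp\le H$, this event contributes $O(1/H)$. If $y+\omega\in\mathbb B$, every point in the maximum defining $W^\sharp(y+\omega)$ lies within $3H^{-2}$ of $y+\omega$. It thus lies within $O(\sqrt SH^{-2})$ of $\Phi z+Bc^*+\omega$. Since $W_\mu$ has Lipschitz constant $H/(1-\kappa)$, (24) follows.

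*Step 5: proof of (14).* Let $t=\max(v_n-W)$, attained at $z^*$. By Step 2, monotonicity of $\mathcal T$, and (24),
$$g_n\le\mathcal Tv_n+\xi_n/2\le W+\gamma t+\xi_n/2+O(S/H).$$
Lemma 4 gives $\operatorname{sp}(W)\le S$, so $\Gamma W=W$. The last upper bound therefore also holds for $\Gamma g_n$. Evaluating it at $z^*$ gives
$$(\Gamma g_n-v_n)(z^*)\le-t/H+\xi_n/2+O(S/H).$$
Since $v_n\ge0$ and $x_0\in\mathbb B$, we have $-t\le W(z^*)\le w(\mu)+S$. Using $g_n\le\Gamma g_n$ and (22), we obtain
$$\max(g_n-v_n)\le\frac{w(\mu)}H+\frac{\xi_n}2+\frac{4S}n+O(S/H)\le\frac{w(\mu)}H+\xi_n .$$
This is (14). ∎

### E. Proof of Theorem 8(c)

The function $\rho$ is nonincreasing with values in $[0,1]$. Let $I=\int_0^\Lambda(\rho-\alpha)_+\,d\mu$. Theorem 8(b) and the reverse Fatou lemma give $\limsup\mathcal R/H\le I$. Theorem 10 gives $\mathcal R^*\le\mathcal R$. It remains to show that $\liminf\mathcal R^*/H\ge I$.

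*Step 1: a bound on each time window.* Fix any controller $\pi$, and write $a_i=\mathbb P\{\|Cx_i\|\ge1\}$ and $b_i=\mathbb E\|c_i\|_\Psi^2$. We claim that, for $\mu\in(0,\Lambda]$, $k\ge0$ and $t\ge n_x$,
$$t\mu\rho(\mu)\le\sum_{i=k}^{k+t-1}(\mu a_i+b_i)+O\Bigl(1+\mathbb E|x_k|^2+\mathbb E|x_{k+t}|^2+\sum_{i=k}^{k+n_x-1}b_i\Bigr). \tag{25}$$

By controllability, choose $F$ with $(A+BF)^{n_x}=0$. We construct a controller $\pi'$, with state $x'$, that repeats this window in periods of length $t$. At the start of each period it simulates $\pi$ for $k$ steps, using a fresh seed and fresh samples from $\nu$. During the period it continues the simulation with the actual disturbances. The simulated state and input $(\tilde x,\tilde u)$ then have the same law as those of $\pi$ on the window. The applied input is
$$u'=\tilde u+F(x'-\tilde x).$$

The difference $x'-\tilde x$ evolves under $A+BF$ and vanishes after $n_x$ steps. Also $c'=\tilde c+(F-K)(x'-\tilde x)$. At the start of each period after the first, $x'$ has the law of $x_{k+t}$. On the first $n_x$ steps of a period we use $\varphi\le1$ and
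$$\|c'\|_\Psi^2\le2\|\tilde c\|_\Psi^2+2\|(F-K)(x'-\tilde x)\|_\Psi^2.$$
So, in each period after the first, the expected sum of $\mu\varphi(x')+\|c'\|_\Psi^2$ is at most the right side of (25) with $\mathbb E\varphi(x_i)$ in place of $a_i$. The first period has finite expected cost.

Apply (11) to $\pi'$, multiply by $\mu/H$, and let $H\to\infty$ with $\pi$, $k$ and $t$ fixed. Then $(1-\gamma)/(1-\gamma^t)\to1/t$. Moreover, $\varphi$ converges pointwise to $\mathbf 1\{\|Cx\|\ge1\}$, so $\mathbb E\varphi(x_i)\to a_i$. This proves (25), which does not involve $H$.

*Step 2: summation over windows.* Fix $\lambda\in(0,\Lambda]$, $\theta>0$ and $t\ge n_x$. Since $\mathcal R^*\le\Lambda(H+S)<2\Lambda H$, it suffices to consider controllers $\pi$ that satisfy (2) and have $\mathcal R(\pi)\le2\Lambda H$.

Apply (25) with $\mu=\lambda\gamma^{k+t}$ and sum over $0\le k<\theta H$. Each time $i$ lies in at most $t$ windows, and $\mu\le\lambda\gamma^i$ in each of them. By (4), the error terms sum to $O((\theta+1)H)$. Dividing by $tH$ gives
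$$\frac1H\sum_{0\le k<\theta H}\lambda\gamma^{k+t}\rho(\lambda\gamma^{k+t})\le\frac{\mathcal R(\pi)}H+\lambda\alpha+O\Bigl(\frac{\theta+1}t\Bigr).$$
The left side is a Riemann sum of the monotone function $\rho$. It converges to $\int_{\lambda\exp(-\theta)}^\lambda\rho\,d\mu$.

Take the infimum over $\pi$, and then let $H$, $t$ and $\theta$ tend to infinity, in that order. We obtain
$$\liminf_{H\to\infty}\frac{\mathcal R^*}H\ge\int_0^\lambda(\rho(\mu)-\alpha)\,d\mu.$$
The supremum of the right side over $\lambda\in(0,\Lambda]$ is $I$. ∎
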